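\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\title{\bf A Short Proof of the Error Bound for\\ Approximate Bayesian Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
Bayesian Fusion recovers a posterior distribution from subposteriors by weighting the paths of a coalescing diffusion. Its approximate version computes the weights with the trapezium rule, and Pagani, Johansen and Roberts proved that the resulting total variation error is at most of order $\sqrt{\Delta}$ in the step size $\Delta$. We give a self-contained proof of their theorem in about a page. The main observation is that the initial fusion weight, which their proof discards, compensates for the drift of the diffusion. Keeping it removes all need for the moments of the subposteriors and for the law of the coalescence point. Two of the three terms in the bound disappear, and the third has a smaller constant. A separate short argument improves the order to $\Delta$ under the same assumptions.
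\end{abstract}

\section{Introduction}

When a data set is divided between several machines, each machine can sample only from its own subposterior. The fusion problem is to turn these samples into samples from the product of the subposteriors, which is the full posterior.

Weighted averaging of the draws, as in Consensus Monte Carlo \citep{scott2016}, is cheap but generally biased outside the Gaussian case. Monte Carlo Fusion \citep{dai2019}, Bayesian Fusion \citep{dai2023} and its divide-and-conquer extension \citep{chan2023} avoid this bias, at the price of estimating path-dependent weights without bias. Approximate Bayesian Fusion (ABF), due to \citet{pagani2026}, uses a quadrature rule for these weights instead. The main theorem of that paper bounds the resulting bias in total variation.

The only proof of that theorem known to us is the original one \citep[Appendices E.1--E.3]{pagani2026}, which goes through seven lemmas and a proposition. It bounds the initial fusion weight by one and then estimates the unweighted quadrature error. That error can be large when the shards start far apart, so much of the work goes into controlling the distance from each starting point to the coalescence point. But distant starting points are exactly the ones that the initial weight suppresses.

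In this note we keep the weight. Our contributions are:
\begin{enumerate}
    \item A short proof of the theorem of \citet{pagani2026}, with fewer assumptions and a smaller bound (Theorem~\ref{th:main}). It rests on one Gaussian second moment and the inequality $1+q \le \e^q$, and uses no result from that paper.
    \item A bound of order $\Delta$ under the same assumptions (Theorem~\ref{th:first}). This is a complement, and plays no part in the proof of Theorem~\ref{th:main}.
\end{enumerate}
Like the original theorem, both results concern Lipschitz potentials, a single fusion and a deterministic mesh.

Sections~\ref{sec:BF} and~\ref{sec:ABF} define the exact and approximate fusion measures. Section~\ref{sec:error} states the bounds and relates them to earlier work, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{th:main}, and Appendix~\ref{app:first} proves Theorem~\ref{th:first}.

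\section{Bayesian Fusion} \label{sec:BF}

\subsection{The coalescing diffusion}

Let $f_1,\ldots,f_C$ be the subposterior densities on $\R^d$, let $f \propto \prod_c f_c$ be the target, and fix $T>0$. For $x = (x^{(1)},\ldots,x^{(C)}) \in \R^{Cd}$, put
\[
    \bar{x} := \frac{1}{C} \sum_{c=1}^C x^{(c)} \, , \qquad \Pi x := \big( x^{(1)} - \bar{x}, \ldots, x^{(C)} - \bar{x} \big) \, .
\]
The centring map $\Pi$ is an orthogonal projection of $\R^{Cd}$. In this notation, the coalescing diffusion of \citet{dai2023} is
\begin{equation} \label{eq:sde}
    \dd \theta_t = - \frac{\Pi \theta_t}{T-t} \, \dd t + \dd W_t \, , \qquad 0 \le t < T \, ,
\end{equation}
extended to $t=T$ by continuity. Here $W$ is a standard Brownian motion in $\R^{Cd}$, independent of $\theta_0$. In Bayesian Fusion the components $\theta_0^{(c)} \sim f_c$ are independent, but our proofs allow any law for $\theta_0$. We write $\mathbb{P}$ for the law of the path, $\E$ for the corresponding expectation, and $\|\cdot\|$ for the Euclidean norm.

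\subsection{The fusion weight}

Shard $c$ has the potential $\phi^{(c)} := \frac12 \| \nabla \log f_c \|^2 + \frac12 \operatorname{tr} \nabla^2 \log f_c$. The summed potential, its path integral and the initial weight are
\[
    V(x) := \sum_{c=1}^C \phi^{(c)}(x^{(c)}) \, , \qquad A := \int_0^T V(\theta_s) \, \dd s \, , \qquad \rho_0 := \e^{- \| \Pi \theta_0 \|^2 / (2T)} \, .
\]
The fusion measure $\F$ is defined by
\[
    \frac{\dd \F}{\dd \mathbb{P}} = \frac{\rho_0 \, \e^{-A}}{Z} \, , \qquad Z := \E \big[ \rho_0 \, \e^{-A} \big] \, .
\]
The $C$ components of $\theta_T$ coincide. Under the regularity conditions of \citet[Theorem~1]{dai2023}, their common value has density $f$ under $\F$. This is the reason for studying $\F$, but our proofs do not use it.

\section{Approximate Bayesian Fusion} \label{sec:ABF}

Fix a deterministic partition $0 = t_0 < \cdots < t_n = T$, and let $\Delta$ be its largest step. ABF replaces $A$ by the trapezium sum
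\[
    A_\Delta := \sum_{j=1}^n \frac{t_j - t_{j-1}}{2} \big( V(\theta_{t_{j-1}}) + V(\theta_{t_j}) \big) \, ,
\]
and so targets the probability measure $\F_\Delta$ with $\dd \F_\Delta / \dd \mathbb{P} \propto \rho_0 \, \e^{-A_\Delta}$. Its bias is measured by
\[
    \| \F - \F_\Delta \|_{TV} := \sup_S | \F(S) - \F_\Delta(S) | \, ,
\]
where $S$ ranges over the measurable sets of paths. This is half the $L_1$ distance between the densities, as in \citet{pagani2026}.

\section{Controlling the numerical error} \label{sec:error}

We need only two properties of the potentials.

\begin{assumption}[Lipschitzness] \label{as:lip}
    Every $\phi^{(c)}$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}[Lower-boundedness] \label{as:min}
    Every $\phi^{(c)}$ is bounded below by a constant $\Phi^{(c)} \in \R$. We write $\bar{\Phi} := C^{-1} \sum_c \Phi^{(c)}$.
\end{assumption}

These are Assumptions 3 and 4 of \citet{pagani2026}. They make the weights $\rho_0 \e^{-A}$ and $\rho_0 \e^{-A_\Delta}$ positive and bounded, so $\F$ and $\F_\Delta$ are well defined. With two further assumptions, on regularity and integrability, Theorem~1 of that paper states that
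\begin{equation} \label{eq:original}
    \| \F - \F_\Delta \|_{TV} \le \frac{\e^{-C \bar{\Phi} T}}{Z} \, L C \sqrt{d} \left( \Delta \sqrt{\frac{T}{C}} + \Delta \bar{\kappa} + \frac{7}{6} \, T \sqrt{\Delta} \right) ,
\end{equation}
where $\bar{\kappa} \ge 0$ is a constant built from the means and covariances of the $f_c$. We prove the following.

\begin{theorem}[TV distance bound] \label{th:main}
    Under Assumptions~\ref{as:lip} and~\ref{as:min},
    \[
        \| \F - \F_\Delta \|_{TV} \le \frac{\e^{-C \bar{\Phi} T}}{Z} \, L C \sqrt{d} \; \frac{1}{\sqrt{2}} \, T \sqrt{\Delta} \, .
    \]
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:main}.
\end{proof}

Since $1/\sqrt{2} < 7/6$ and the other two terms in Equation~\eqref{eq:original} are non-negative, Theorem~\ref{th:main} implies Equation~\eqref{eq:original} for all values of the parameters.

\begin{remark}[Comparison with the original proof]
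    We follow \citet{pagani2026} in passing from total variation to the quadrature error, and from there to increments of the path. The first passage is a standard stability estimate for normalised weights \citep[see][Theorem~8]{sprungk2020}. We prove it in one line by centring the test function, a familiar device for Feynman--Kac models \citep{delmoral2004}.

    The simplification lies in the increments. The original proof conditions on the coalescence point, derives its law, and combines separate bounds for that point, for the initial dispersion and for the bridge fluctuations (Lemmas 1--5 there). All of this is replaced by the single inequality
    \[
        \E \big[ \rho_0 \, \| \theta_t - \theta_s \| \big] \le \sqrt{C d \, |t-s|} \, ,
    \]
    whose right-hand side is the usual bound for a Brownian motion without drift. We also view the trapezium rule as evaluation at the nearest grid point. This removes the linear interpolant and the term-by-term integration in their Proposition~1. The unweighted error bounded in that proposition is never needed.
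\end{remark}

\citet{pagani2026} also show that $|\E[A - A_\Delta]|$ is at most of order $\Delta$ when the potentials have bounded, continuous second derivatives. They leave open how to obtain a corresponding bound for the fusion measures. Such a bound holds, and it does not require second derivatives.

\begin{theorem}[First-order TV distance bound] \label{th:first}
    Under Assumptions~\ref{as:lip} and~\ref{as:min},
    \[
        \| \F - \F_\Delta \|_{TV} \le \frac{\e^{-C \bar{\Phi} T}}{Z} \, L C \sqrt{d} \; 2 \sqrt{T} \, \Delta \, .
    \]
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:first}.
\end{proof}

This improves on Theorem~\ref{th:main} when $\Delta < T/8$. Quadrature errors of order $\Delta$ for integrands with about one derivative are known in other settings: see \citet{altmeyer2018} for stationary Markov processes, by spectral calculus, and \citet{altmeyer2019} for It\^o semimartingales, by Fourier analysis. Our proof cancels the second-order term of It\^o's formula by time reversal. That idea is the forward--backward decomposition of \citet{lyons1988}; see also \citet{follmer1995}.

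\section{Conclusion} \label{sec:conclusion}

Once multiplied by the initial weight, the increments of the coalescing diffusion satisfy the same first-moment bound as those of Brownian motion, whatever the starting point. The error bound for ABF follows directly, and time reversal raises its order from $\sqrt{\Delta}$ to $\Delta$. We have left the factor $\e^{-C \bar{\Phi} T}/Z$ unchanged, and it can be large. We have also not considered adaptive meshes, or the variant for potentials with Lipschitz gradient in \citet[Appendix~F]{pagani2026}.

\appendix

\section{Proof of the TV distance bound} \label{app:main}

\subsection{A technical lemma}

\begin{lemma}[Weighted increment bound] \label{lem:incr}
    For all $s,t \in [0,T]$,
    \[
        \E \big[ \rho_0 \, \| \theta_t - \theta_s \| \big] \le \sqrt{C d \, |t-s|} \, .
    \]
\end{lemma}

\begin{proof}
    Let $h := t-s \ge 0$, and condition on $\theta_0$. In an orthonormal basis of eigenvectors of $\Pi$, Equation~\eqref{eq:sde} splits into $Cd$ scalar equations driven by independent Brownian motions. A coordinate with eigenvalue $0$ is a Brownian motion, so its increment has mean $0$ and variance $h$. A coordinate $X$ with eigenvalue $1$ solves $\dd X_t = - X_t \, \dd t/(T-t) + \dd B_t$, so it is the Brownian bridge
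    \[
        X_t = \Big( 1 - \frac{t}{T} \Big) X_0 + (T-t) \int_0^t \frac{\dd B_u}{T-u} \, , \qquad \mathrm{Cov}(X_s, X_t) = s - \frac{st}{T} \, .
    \]
    Its increment has mean $-h X_0/T$ and variance $h - h^2/T \le h$. Summing over the coordinates, and using first $h/T \le 1 \le Cd$ and then $1 + q \le \e^q$, we obtain
    \[
        \E \big[ \| \theta_t - \theta_s \|^2 \,\big|\, \theta_0 \big]
        \le Cdh + \frac{h^2}{T^2} \| \Pi \theta_0 \|^2
        \le Cdh \left( 1 + \frac{\| \Pi \theta_0 \|^2}{T} \right)
        \le \frac{Cdh}{\rho_0^2} \, .
    \]
    Hence $\E [ \rho_0^2 \, \| \theta_t - \theta_s \|^2 ] \le Cdh$, and Jensen's inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} (TV distance bound)}

\begin{proof}
    Given an event $S$, let $g := \mathbf{1}_S - \F_\Delta(S)$. Then $|g| \le 1$ and $\E [ \rho_0 \, \e^{-A_\Delta} g ] = 0$, so
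    \[
        Z \big( \F(S) - \F_\Delta(S) \big) = \E \big[ \rho_0 \, \e^{-A} g \big] = \E \big[ \rho_0 \, ( \e^{-A} - \e^{-A_\Delta} ) \, g \big] \, .
    \]
    By Assumption~\ref{as:min}, both $A$ and $A_\Delta$ lie in $[C \bar{\Phi} T, \infty)$, where $a \mapsto \e^{-a}$ has Lipschitz constant $\e^{-C \bar{\Phi} T}$. Therefore
    \begin{equation} \label{eq:tv}
        \| \F - \F_\Delta \|_{TV} \le \frac{\e^{-C \bar{\Phi} T}}{Z} \, \E \big[ \rho_0 \, | A - A_\Delta | \big] \, .
    \end{equation}

    Let $\pi(s)$ be the grid point nearest to $s$, with ties broken to the left, so that $|s - \pi(s)| \le \Delta/2$. Each endpoint of a step is the nearest grid point on half of that step, and hence $A_\Delta = \int_0^T V(\theta_{\pi(s)}) \, \dd s$. By Assumption~\ref{as:lip} and the Cauchy--Schwarz inequality, $V$ is $L\sqrt{C}$-Lipschitz. Tonelli's theorem and Lemma~\ref{lem:incr} now give
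    \[
        \E \big[ \rho_0 \, | A - A_\Delta | \big]
        \le L \sqrt{C} \int_0^T \E \big[ \rho_0 \, \| \theta_s - \theta_{\pi(s)} \| \big] \, \dd s
        \le L \sqrt{C} \; T \sqrt{C d \, \Delta / 2} \, .
    \]
    Substituting this into Equation~\eqref{eq:tv} proves the theorem.
\end{proof}

\section{Proof of the first-order bound} \label{app:first}

We use two standard facts about a Brownian bridge $X$ from $x$ to $y$ on $[0,T]$. First, in its own filtration it satisfies
\begin{equation} \label{eq:bridge}
    \dd X_s = \frac{y - X_s}{T-s} \, \dd s + \dd B_s
\end{equation}
for a standard Brownian motion $B$ \citep[Section~5.6.B]{karatzas1991}. Second, its time reversal is a Brownian bridge from $y$ to $x$, as one sees by comparing means and covariances.

\begin{proof}[Proof of Theorem~\ref{th:first}]
    By Equation~\eqref{eq:tv}, it suffices to show that
    \begin{equation} \label{eq:goal}
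        \E \big[ \rho_0 \, | A - A_\Delta | \big] \le 2 L C \sqrt{d \, T} \, \Delta \, .
    \end{equation}
    Mollification approximates $V$ uniformly without increasing its Lipschitz constant, and a uniform change of size $\varepsilon$ in $V$ changes $A - A_\Delta$ by at most $2T\varepsilon$. We may therefore assume that $V$ is smooth, with $\| \nabla V \| \le L \sqrt{C}$.

    Condition on $\theta_0 = x$ and $\theta_T = y$, and write $\E_{x,y}$ for the conditional expectation. The independent coordinates in the proof of Lemma~\ref{lem:incr} all become Brownian bridges, so $\theta$ is a Brownian bridge from $x$ to $y$ in $\R^{Cd}$. The vector $y - \theta_s$ has mean $(T-s)(y-x)/T$, and each of its coordinates has variance at most $T-s$. The drift in Equation~\eqref{eq:bridge} thus satisfies
    \begin{align}
        \E_{x,y} \int_0^T \frac{\| y - \theta_s \|}{T-s} \, \dd s
        & \le \int_0^T \left( \frac{\| y-x \|}{T} + \sqrt{\frac{Cd}{T-s}} \right) \dd s \nonumber \\
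        & = \| y-x \| + 2 \sqrt{CdT} \, . \label{eq:drift}
    \end{align}
    In particular, $\theta$ is a semimartingale on the closed interval $[0,T]$.

    Let $k(s) := (t_{j-1} + t_j)/2 - s$ for $s \in (t_{j-1}, t_j)$, so that $|k| \le \Delta/2$. Integration by parts on each step gives $A - A_\Delta = \int_0^T k(s) \, \dd V(\theta_s)$. By It\^o's formula, $A - A_\Delta = J + R$, where
    \[
        J := \int_0^T k(s) \, \nabla V(\theta_s)^\top \dd \theta_s \, , \qquad R := \frac12 \int_0^T k(s) \operatorname{tr} \nabla^2 V(\theta_s) \, \dd s \, .
    \]
    Apply the same identity to the reversed bridge $s \mapsto \theta_{T-s}$, in its own filtration, and to the reversed partition $\{T - t_j\}$. This leaves $A$ and $A_\Delta$ unchanged and replaces $k(s)$ by $-k(T-s)$, so $R$ changes sign. If $\hat{J}$ denotes the It\^o integral for the reversed bridge, then $A - A_\Delta = \hat{J} - R$, and hence
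    \[
        A - A_\Delta = \tfrac12 \big( J + \hat{J} \big) \quad \text{almost surely.}
    \]

    The integrand of $J$ has norm at most $L \sqrt{C} \Delta / 2$. Splitting $\dd \theta_s$ as in Equation~\eqref{eq:bridge}, and using Equation~\eqref{eq:drift} for the drift and the It\^o isometry for the martingale part, we obtain
    \[
        \E_{x,y} |J| \le \frac{L \sqrt{C} \Delta}{2} \left( \| y-x \| + 2 \sqrt{CdT} + \sqrt{T} \right) .
    \]
    This bound is symmetric in $x$ and $y$, so it also holds for $\hat{J}$, and therefore for $A - A_\Delta$. We multiply it by $\rho_0$ and average over the endpoints. Since $\rho_0 \le 1$, and $\E [ \rho_0 \| \theta_T - \theta_0 \| ] \le \sqrt{CdT}$ by Lemma~\ref{lem:incr}, this gives
    \[
        \E \big[ \rho_0 \, | A - A_\Delta | \big] \le \frac{L \sqrt{C} \Delta}{2} \cdot 4 \sqrt{CdT} \, ,
    \]
    which is Equation~\eqref{eq:goal}.
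\end{proof}

\end{document}
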